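\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{\textbf{A Short Regret Proof for Prediction-Clipped UCB}\\
\textbf{with a Necessary Correction to Its Score}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that sells LLM service under shared capacities has to learn both what each product earns and what it consumes. \citet{wong2026} proposed Prediction-Clipped UCB (PC-UCB) for this task. For $T$ requests, $J$ segment--product cells, forecast radius $\varepsilon$, and price cap $\bar\Lambda$, that paper's main theorem claims regret
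\[
  \widetilde O\!\left(\sqrt T+(1+\bar\Lambda)\min\{T\varepsilon,\sqrt{JT}\}+M_T\right),
\]
where $M_T$ is the expected number of overrides by the capacity meter.

The theorem is false as printed. On a deterministic instance with two products, PC-UCB has $M_T=0$ and regret at least $T\varepsilon/2$. The cause is that its score charges consumption at the upper confidence endpoint.

With the lower endpoint and no other change, we give a short, self-contained proof of the entire bound. If the price cap strictly exceeds the bound on optimal shadow prices, the same argument gives an explicit buffer under which, with high probability, no override occurs. For the unmodified algorithm it proves the $T\varepsilon$ branch, which the counterexample shows to be tight. The only concentration tool is the Hoeffding--Azuma inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

An LLM service with limited compute cannot judge an offer by revenue alone, because each sale uses capacity that a later request might have paid more for. Shadow prices account for this cost, provided that mean revenue and mean consumption are known. When they are not, the platform has two sources of information: an offline forecast with a guaranteed error radius, and the outcomes of its own offers.

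PC-UCB \citep{wong2026} intersects the intervals supplied by these two sources. It offers the product with the best estimated revenue net of shadow costs, and a meter blocks any offer that could exceed capacity. Wong's main result (Theorem~2 there) makes three assertions for a sufficiently large buffer $\gamma=c_0\sqrt{\log(mT/\delta)/T}$, where $m$ is the number of resources and $\delta$ is a confidence parameter. First,
\begin{equation}
  \Reg_T=\widetilde O\!\left(\sqrt T+(1+\bar\Lambda)\min\{T\varepsilon,\sqrt{JT}\}+M_T\right).
  \label{eq:claim}
\end{equation}
Second, there are $O(1)$ overrides with high probability if the buffer dominates the deviations in consumption. Third, capacity is never exceeded.

The argument given there pays in each round for the confidence widths of two products, the one offered and the one that is truly best. It sums the first width and appeals to the usual UCB charging argument for the second. That argument needs an optimistic score. PC-UCB subtracts an \emph{upper} bound on consumption, so it can underrate the best product and never try it. Once the score is made optimistic, the second width disappears, and most of the remaining machinery can be removed as well.

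\subsection{Contributions}

\paragraph{A counterexample and a one-endpoint correction.}
Proposition~\ref{prop:counter} refutes \eqref{eq:claim} for the printed algorithm. Theorem~\ref{thm:main} proves \eqref{eq:claim}, with explicit constants, when the lower consumption endpoint is used. The assumptions, intervals, step size, price update, meter, and benchmark are those of the original.

\paragraph{One argument for regret and overrides.}
We place the optimal dual value between two conditional expectations (Lemma~\ref{lem:dual}). The left inequality gives the regret bound, and the two together give the override bound. Compared with the original analysis, we need no width sum for unplayed cells, no buffered primal benchmark or sensitivity estimate, and no Freedman inequality. We also need no bound on a virtual queue, which the original override argument assumes without proof.

\paragraph{The guarantee of the printed algorithm.}
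For the unmodified score, the same proof gives \eqref{eq:claim} with $T\varepsilon$ in place of the minimum. The printed bound is therefore correct when $\varepsilon\le\sqrt{J/T}$.

\subsection{What the paper does not claim}

We do not prove the $\sqrt{JT}$ branch for the printed score, since it is false. Our explicit buffer requires a price cap strictly above the dual bound; at equality the regret bound still holds, but there may be no adequate buffer (Section~\ref{sec:feasibility}). The individual techniques are known and are credited below. What we add is the counterexample and a short, complete route through them.

\section{Related Work}\label{sec:related}

\subsection{Pricing and bandits with predictions}

The model, the controller, and the form of \eqref{eq:claim} are due to \citet{wong2026}. We know of no other analysis of that controller. \citet{ao2026} study resource-constrained pricing when an estimate comes with an error bound. Truncating a confidence index by outside information appears in \citet{zhang2017}, for known bounds on the means, and in \citet{cheung2024}, for biased offline data.

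\subsection{Online allocation and knapsack learning}

Pairing upper reward bounds with lower consumption bounds is the standard rule in bandits with knapsacks \citep{badanidiyuru2013,agrawal2014}, and our correction restores it. \citet{pacchiano2021} do use upper cost bounds, but they enlarge the reward bonus to compensate. Reading the expected best score as the dual function follows \citet{balseiro2023}. The telescoping inequality for projected gradient steps is from \citet{zinkevich2003}. Bounding constraint violation by testing a multiplier beyond the optimal one is a familiar device in convex optimization, used in learning by \citet{efroni2020} among others.

The closest analysis is that of \citet{chzhen2023}, who combine optimistic scores, gradient updates, and a budget margin. Our override bound uses their comparison of the dual function at the current and optimal prices. Their prices are uncapped and driven by estimated costs, so their lemmas do not apply directly to PC-UCB. Their proof controls the random size of the prices and uses, besides the confidence event, a Hoeffding--Azuma event and two Bernstein events. Here, beyond the confidence event, regret needs no concentration and overrides need one scalar supermartingale. Their results are more general in other respects: they allow signed costs and bound regret with high probability.

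\section{System Model}\label{sec:model}

\subsection{Arrivals, products, and feedback}

Let $\cF_{t-1}$ be the history before round $t\in\{1,\ldots,T\}$. A segment $X_t\in\{1,\ldots,K\}$ is drawn with probabilities $q_x$, independently of $\cF_{t-1}$. The platform sees it and picks $A_t\in\cA_0=\cA\cup\{0\}$, where $\cA$ is a finite menu and $0$ means no offer. A \emph{cell} is a pair $j=(x,a)$ with $a\in\cA$, and there are $J=K|\cA|$ cells. Write $j_t=(X_t,A_t)$.

The platform then observes revenue $R_t\in[0,1]$ and consumption $C_t\in[0,1]^m$. Given $\cF_{t-1}$ and $j_t=j$, their means are unknown constants $r_j$ and $c_j$. Action $0$ earns and consumes nothing.

\subsection{Capacity and predictions}

Total capacity is $Tb\in\R_+^m$, and $B_t=Tb-\sum_{s<t}C_s$ remains before round $t$. Each product has a known envelope $u_a\in[0,1]^m$ with $C_t\le u_{A_t}$, where $u_0=0$. Known predictions $(\widetilde r_j,\widetilde c_j)$ are within $\varepsilon\in[0,1]$ of $(r_j,c_j)$ in every coordinate.

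\section{Fluid Benchmark and Shadow Prices}\label{sec:benchmark}

The benchmark is
\[
  \OPT(b)=T\max_{y\ge0}\Big\{\sum_{x,a}q_xy_{x,a}r_{x,a}:\
  \sum_{x,a}q_xy_{x,a}c_{x,a}\le b,\ \ \sum_{a\in\cA}y_{x,a}\le1\text{ for all }x\Big\}.
\]
The controller aims at the rate $b'=b-\gamma\one>0$, where $\gamma>0$ is the buffer. We may assume $b'\le\one$. Indeed, a resource with $b_i'>1$ never binds and keeps price zero, so lowering $b_i$ to $1+\gamma$ changes nothing.

For $\lambda\in\R_+^m$, define the true score and the dual function at rate $b'$ by
\[
  s_j(\lambda)=r_j-\lambda^\top c_j,
  \qquad
  D(\lambda)=\lambda^\top b'+\sum_xq_x\max_{a\in\cA_0}s_{x,a}(\lambda).
\]

\begin{assumption}[Bounded shadow prices]\label{ass:dual}
The function $D$ has a minimizer $\lambda_\star$ over $\R_+^m$ with $\|\lambda_\star\|_1\le\Lambda_\star$.
\end{assumption}

Wong assumes this at every rate between $b'$ and $b$; we use only $b'$. Substituting $r_j=s_j(\lambda_\star)+\lambda_\star^\top c_j$ shows that any feasible $y$ earns at most $D(\lambda_\star)+\lambda_\star^\top(b-b')$ per round. Hence
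\begin{equation}
  \OPT(b)\le TD(\lambda_\star)+\Lambda_\star T\gamma.
  \label{eq:weak}
\end{equation}

\section{Prediction-Clipped UCB}\label{sec:algorithm}

\subsection{Confidence intervals}

Fix $\delta\in(0,1)$ and put
\[
  \ell=\log\frac{2J(m+1)T}{\delta},
  \qquad
  \alpha(n)=\sqrt{\frac{2\ell}{\max\{1,n\}}}.
\]
Note that $\ell>1$ and $e^{-\ell}\le\delta/(4T)$. Let $N_j(t)$ count the offers of cell $j$ before round $t$. For each of the cell's $m+1$ coordinates, the controller intersects three intervals: $[0,1]$, the prediction $\pm\,\varepsilon$, and the sample mean $\pm\,\alpha(N_j(t))$. An empty sample has an arbitrary mean in $[0,1]$, which imposes no restriction because $\alpha(0)>1$.

Let $U_j^r(t)$ be the upper endpoint for revenue, and let $L_j^c(t)$ and $U_j^c(t)$ be the vectors of lower and upper endpoints for consumption. The largest of the $m+1$ interval lengths satisfies
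\begin{equation}
  w_j(t)\le2\min\{\varepsilon,\alpha(N_j(t))\}.
  \label{eq:width}
\end{equation}
Empty intersections occur only outside the event of Lemma~\ref{lem:confidence} and may be handled by any rule.

\subsection{The printed and corrected scores}

At the current price $\lambda_t$, the two scores are
\begin{align}
  \widehat s_j(t)&=U_j^r(t)-\lambda_t^\top U_j^c(t) &&\text{(printed)},\tag{P}\label{eq:printed}\\
  \widehat s_j(t)&=U_j^r(t)-\lambda_t^\top L_j^c(t) &&\text{(corrected)}.\tag{C}\label{eq:corrected}
\end{align}
Action $0$ has score and width zero. Among the products with positive score and $u_a\le B_t$, the controller offers one of highest score. If there is none, it plays $0$. Set $O_t=1$ if the chosen action does not maximize $\widehat s_{X_t,a}(t)$ over $\cA_0$, and $O_t=0$ otherwise. A round with $O_t=1$ is an \emph{override}, and $M_T=\E\sum_tO_t$.

\subsection{Dual update}

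Let $g_t=C_t-b'\in[-1,1]^m$ be the consumption in excess of the target. With cap $\bar\Lambda>0$ and Euclidean projection $\Pi$, prices follow
\begin{equation}
  \lambda_1=0,\qquad
  \lambda_{t+1}=\Pi_{[0,\bar\Lambda]^m}(\lambda_t+\eta g_t),\qquad
  \eta=\bar\Lambda/\sqrt{mT}.
  \label{eq:update}
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Assumptions and regret}

Throughout, Assumption~\ref{ass:dual} holds and $\bar\Lambda\ge\Lambda_\star$. Write
\[
  \Reg_T=\OPT(b)-\E\sum_{t=1}^TR_t,\qquad
  \kappa=1+m\bar\Lambda,\qquad
  \Delta=\bar\Lambda-\Lambda_\star.
\]
We read \eqref{eq:claim} with the conventions of \citet{wong2026}. The coefficient of $\sqrt T$ may depend on $m$, $\bar\Lambda$, and $c_0$, and $1+\bar\Lambda$ stands for $\kappa$ when the cap is coordinatewise (Appendix~B there).

The score enters the analysis only through the \emph{gap}
\[
  e_t=\max_{a\in\cA_0}s_{X_t,a}(\lambda_t)-s_{j_t}(\lambda_t)\in[0,\kappa].
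\]

\subsection{Confidence event}

\begin{lemma}[Coverage]\label{lem:confidence}
Let $\cG$ be the event that, in every round, every intersected interval contains its true mean. Then $\Prob(\cG^c)\le\delta/(2T)$.
\end{lemma}

\begin{lemma}[Total gap]\label{lem:gap}
Let $W=2\min\{T\varepsilon,\sqrt{8\ell JT}\}$ under \eqref{eq:corrected} and $W=2T\varepsilon$ under \eqref{eq:printed}. On $\cG$, for every $n\le T$,
\[
  \sum_{t\le n}e_t\le\kappa W+\sum_{t\le n}O_t.
\]
\end{lemma}

These are the usual union bound and visit count for UCB, written out in Appendix~\ref{app:confidence}. Lemma~\ref{lem:gap} is the only step at which the two scores differ.

\subsection{A gap-to-control theorem}

The next two statements hold for any nonanticipating choice of actions, as long as prices follow \eqref{eq:update}.

\begin{lemma}[Dual inequalities]\label{lem:dual}
In every round,
\begin{equation}
  \E[R_t-\lambda_t^\top g_t+e_t\mid\cF_{t-1}]
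  \ \ge\ D(\lambda_\star)\ \ge\
  \E[R_t-\lambda_\star^\top g_t\mid\cF_{t-1}].
  \label{eq:sandwich}
\end{equation}
On every path, for all $n\le T$ and all $\mu\in\R_+^m$ with $\|\mu\|_1\le\bar\Lambda$,
\begin{equation}
  \sum_{t\le n}(\mu-\lambda_t)^\top g_t\le\bar\Lambda\sqrt{mT}.
  \label{eq:telescope}
\end{equation}
\end{lemma}

\begin{theorem}[Gap-to-control bound]\label{thm:generic}
Regret satisfies
\begin{equation}
  \Reg_T\le\E\sum_{t\le T}e_t+\bar\Lambda\sqrt{mT}+\Lambda_\star T\gamma.
  \label{eq:generic-regret}
\end{equation}
With probability at least $1-\delta/(2T)$, for all $n\le T$ and all resources $i$,
\begin{equation}
  \Delta\sum_{t\le n}g_{t,i}\le\sum_{t\le n}e_t+4\kappa\sqrt{\ell T}.
  \label{eq:generic-excess}
\end{equation}
\end{theorem}

The first bound takes $\mu=0$ in \eqref{eq:telescope}. The second takes $\mu$ to be $\lambda_\star$ with its $i$th coordinate raised by $\Delta$. Appendix~\ref{app:generic} has the proofs. Inserting Lemma~\ref{lem:gap} into these two bounds gives the main result.

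\begin{theorem}[Prediction-to-learning interpolation, corrected]\label{thm:main}
Run PC-UCB with either score, and let $W$ be as in Lemma~\ref{lem:gap}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item For every buffer,
\[
  \Reg_T\le\kappa W+\bar\Lambda\sqrt{mT}+\Lambda_\star T\gamma+M_T+\kappa\delta.
\]
In particular, score \eqref{eq:corrected} satisfies \eqref{eq:claim} for $\gamma=c_0\sqrt{\log(mT/\delta)/T}$ and any constant $c_0>0$.
\item Suppose that $\Delta>0$ and $T\gamma\ge1+Q$, where $Q=\kappa(W+4\sqrt{\ell T})/\Delta$. With probability at least $1-\delta/T$ there is no override, and so $M_T\le\delta$. If $T\gamma=1+Q$, then $\Reg_T\le\bar\Lambda Q$.
\item On every path, $\sum_tC_t\le Tb$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For score \eqref{eq:corrected}, a buffer of Wong's form meets the condition in (b) with $c_0$ independent of $T$. Indeed, $Q\le10\kappa\sqrt{\ell JT}/\Delta$, and $\ell\le(1+\log(4J))\log(mT/\delta)$ for $T\ge3$, so
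\[
  c_0=1+10\kappa\sqrt{J(1+\log(4J))}/\Delta
\]
is large enough. If $\bar\Lambda\ge2\Lambda_\star$, the buffer $T\gamma=1+Q$ gives $\Reg_T\le2\kappa(W+4\sqrt{\ell T})$, which is \eqref{eq:claim} without the term $M_T$. As in the original, any buffer must leave $b'>0$.

\subsection{Hard feasibility and the price cap}\label{sec:feasibility}

By (c), the correction does not endanger capacity, which is protected by the meter. Whether the meter has to act is governed by
\begin{equation}
  B_{n+1}=T\gamma\one+(T-n)b'-\sum_{t\le n}g_t
  \ \ge\ T\gamma\one-\sum_{t\le n}g_t.
  \label{eq:remaining}
\end{equation}
Thus, for any cap, no override occurs if $T\gamma$ exceeds all partial sums of excess consumption by at least one. This is the conditional assertion in Wong's theorem, and (b) shows that its condition can be met.

The requirement $\Delta>0$ cannot be dropped from (b). Take one segment, one resource with $b=1/2$, and one product that always sells, earns $1/2$, and consumes $1$. Let the predictions be exact but carry a radius $\varepsilon>0$, and let $\bar\Lambda=\Lambda_\star=1/2$. Then $U^r>1/2$, so both scores are always positive. Every round is a sale or an override, and at most $T/2$ are sales, whatever the buffer.

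\subsection{Failure of the printed score}

\begin{proposition}[Counterexample]\label{prop:counter}
For each $\varepsilon\in(0,1/4]$ there is a deterministic instance with $J=2$, $m=1$, $b=1/2$, valid prediction radius $\varepsilon$, and an optimal dual price at most $\Lambda_\star=3/2$ at every rate in $(0,b]$, with the following property. For all $T\ge9$, $\bar\Lambda\ge3/2$, $\delta\in(0,1)$, and $\sqrt T+2\le T\gamma<T/2$, PC-UCB with score \eqref{eq:printed} has
\[
  M_T=0\qquad\text{and}\qquad\Reg_T\ge T\varepsilon/2.
\]
\end{proposition}

In the instance, given in Appendix~\ref{app:counter}, the more efficient product looks dominated until it is tried, so it is never tried. For any fixed $c_0>0$, Wong's buffer lies in the stated range once $T$ is large. With $\varepsilon=1/4$ and $\bar\Lambda$ fixed, \eqref{eq:claim} would give regret $\widetilde O(\sqrt T)$, whereas the regret is at least $T/8$.

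\section{Conclusion}

As printed, PC-UCB can pay for its forecast error over the whole horizon. Charging consumption at the lower endpoint yields the intended interpolation between prediction and learning. One quantity, the total score gap, then controls both the lost revenue and the excess consumption.

\appendix

\section{Proof of the Coverage and Total-Gap Lemmas}\label{app:confidence}

We use the Hoeffding--Azuma inequality \citep{hoeffding1963,azuma1967} in the following form. If $Y_1,\ldots,Y_n$ are adapted to a filtration, lie in a fixed interval of length $h$, and have nonpositive conditional means given the past, then for $z\ge0$,
\begin{equation}
  \Prob\Big(\sum_{k\le n}Y_k\ge z\Big)\le\exp\Big(-\frac{2z^2}{nh^2}\Big).
  \label{eq:azuma}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:confidence}]
Fix a cell and a coordinate. Its successive centered observations, padded with zeros after the last visit, are martingale differences in an interval of length one. By \eqref{eq:azuma}, the first $n$ of them sum to more than $n\alpha(n)$ in absolute value with probability at most $2e^{-4\ell}$. Summing over cells, coordinates, and $1\le n\le T$ gives $\delta e^{-3\ell}\le\delta/(2T)$. The prediction interval and $[0,1]$ always contain the mean.
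\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Work on $\cG$. Fix a round, suppress the arguments $t$ and $\lambda_t$, and let $j^\star=(X_t,a^\star)$ maximize the true score over $\cA_0$. If $O_t=0$, then $\widehat s_{j^\star}\le\widehat s_{j_t}$. If $O_t=1$, then $s_{j^\star}\le1\le1+\widehat s_{j_t}$, because the chosen score is never negative. In both cases,
\begin{equation}
  e_t\le O_t+(s_{j^\star}-\widehat s_{j^\star})_++(\widehat s_{j_t}-s_{j_t}).
  \label{eq:one-step}
\end{equation}
Under \eqref{eq:printed}, we have $-m\bar\Lambda w_j\le\widehat s_j-s_j\le w_j$ for every $j$. Since $w_j\le2\varepsilon$, this gives $e_t\le O_t+2\kappa\varepsilon$, as required.

Under \eqref{eq:corrected}, we have $0\le\widehat s_j-s_j\le\kappa w_j$ for every $j$. The middle term of \eqref{eq:one-step} vanishes, so $e_t\le O_t+\kappa w_{j_t}(t)$. It remains to show $\sum_{t\le T}w_{j_t}(t)\le W$. By \eqref{eq:width} this sum is at most $2T\varepsilon$. If cell $j$ is offered $n_j$ times in all, then \eqref{eq:width} and Cauchy--Schwarz also bound it by
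\[
  2\sqrt{2\ell}\sum_j\sum_{k=0}^{n_j-1}\frac1{\sqrt{\max\{1,k\}}}
  \le2\sqrt{2\ell}\sum_j2\sqrt{n_j}
  \le2\sqrt{8\ell JT}.\qedhere
\]
\end{proof}

\section{Proof of the Gap-to-Control Theorem}\label{app:generic}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For $\lambda\in\{\lambda_t,\lambda_\star\}$, both of which are $\cF_{t-1}$-measurable,
\[
  \E[R_t-\lambda^\top g_t\mid\cF_{t-1}]=\lambda^\top b'+\E[s_{j_t}(\lambda)\mid\cF_{t-1}].
\]
At $\lambda=\lambda_\star$ this is at most $D(\lambda_\star)$. At $\lambda=\lambda_t$, adding $e_t$ turns the chosen score into the best score and gives exactly $D(\lambda_t)$, which is at least $D(\lambda_\star)$. This proves \eqref{eq:sandwich}.

The vector $\mu$ lies in $[0,\bar\Lambda]^m$, so projection does not increase the distance to it:
\[
  \|\lambda_{t+1}-\mu\|_2^2\le\|\lambda_t-\mu\|_2^2-2\eta(\mu-\lambda_t)^\top g_t+\eta^2m.
\]
Summing over $t\le n$ bounds the left side of \eqref{eq:telescope} by $\bar\Lambda^2/(2\eta)+\eta mT/2=\bar\Lambda\sqrt{mT}$.
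\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Sum the left inequality of \eqref{eq:sandwich} over $t$, take expectations, and apply \eqref{eq:telescope} with $\mu=0$:
\[
  TD(\lambda_\star)\le\E\sum_tR_t+\E\sum_te_t+\bar\Lambda\sqrt{mT}.
\]
Together with \eqref{eq:weak}, this is \eqref{eq:generic-regret}.

Comparing the two ends of \eqref{eq:sandwich} shows that $Y_t=(\lambda_t-\lambda_\star)^\top g_t-e_t$ has nonpositive conditional mean. Both prices lie in $[0,\bar\Lambda]^m$, so $Y_t\in[-2\kappa,\kappa]$. By \eqref{eq:azuma} and a union bound, $\sum_{t\le n}Y_t\le3\kappa\sqrt{\ell T}$ for all $n\le T$, except with probability $Te^{-2\ell}\le\delta/(2T)$. Let $\mu$ be $\lambda_\star$ with coordinate $i$ raised by $\Delta$. Then $\|\mu\|_1\le\bar\Lambda$, and outside the exceptional event,
\[
  \Delta\sum_{t\le n}g_{t,i}
  =\sum_{t\le n}(\mu-\lambda_t)^\top g_t+\sum_{t\le n}Y_t+\sum_{t\le n}e_t
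  \le\bar\Lambda\sqrt{mT}+3\kappa\sqrt{\ell T}+\sum_{t\le n}e_t.
\]
Since $\bar\Lambda\sqrt m\le\kappa$ and $\ell>1$, this gives \eqref{eq:generic-excess}.
\end{proof}

\section{Proof of the Interpolation Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Use Lemma~\ref{lem:gap} on $\cG$ and $e_t\le\kappa$ off it. By Lemma~\ref{lem:confidence}, $\E\sum_te_t\le\kappa W+M_T+\kappa\delta$. Substitute this in \eqref{eq:generic-regret}.

(b) With probability at least $1-\delta/T$, both $\cG$ and \eqref{eq:generic-excess} hold. On that event, suppose that the first $n$ rounds contain no override, where $0\le n<T$. Lemma~\ref{lem:gap} and \eqref{eq:generic-excess} give $\sum_{t\le n}g_{t,i}\le Q$ for each $i$, so $B_{n+1}\ge\one$ by \eqref{eq:remaining}. Every envelope fits, and round $n+1$ is not an override. By induction there is none, and hence $M_T\le T\cdot\delta/T=\delta$.

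If $T\gamma=1+Q$, then (a) gives
\[
  \Reg_T\le\kappa W+\big(\bar\Lambda\sqrt{mT}+\Lambda_\star+\delta+\kappa\delta\big)+\Lambda_\star Q.
\]
The term in parentheses is at most $3\kappa\sqrt{\ell T}$, so $\Reg_T\le\Delta Q+\Lambda_\star Q=\bar\Lambda Q$.

(c) If $B_t\ge0$, then $C_t\le u_{A_t}\le B_t$, so $B_{t+1}\ge0$.
\end{proof}

\section{Proof of the Counterexample}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
There is one segment, every offer is accepted, and outcomes are deterministic:
\begin{center}
\begin{tabular}{cccccc}
\toprule
Product & $r$ & $c$ & $\widetilde r$ & $\widetilde c$ & $u$\\
\midrule
1 & $1$ & $1$ & $1-\varepsilon$ & $1-\varepsilon$ & $1$\\
2 & $1-\varepsilon$ & $1-2\varepsilon$ & $1-2\varepsilon$ & $1-\varepsilon$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
Each prediction is off by exactly $\varepsilon$.

\emph{Benchmark.} Put $\rho=(1-\varepsilon)/(1-2\varepsilon)\in[1+\varepsilon,3/2]$. At rate $\beta\in(0,1/2]$, offering product~2 with probability $\beta/(1-2\varepsilon)\le1$ earns $\rho\beta$ per round. At price $\rho$ neither true score is positive, so the dual value is also $\rho\beta$. Thus $\rho$ is an optimal dual price, and $\OPT(b)=\rho T/2\ge(1+\varepsilon)T/2$.

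\emph{Regret.} Product~1 always has $U^r=U^c=1$ and printed score $1-\lambda_t$. Until it is offered, product~2 has $U^r=1-\varepsilon$ and $U^c=1$, so its score is smaller by $\varepsilon$. The envelopes are equal, so the meter never favors product~2 either. It is therefore never offered. Revenue then equals consumption, which is at most $T/2$, and so $\Reg_T\ge T\varepsilon/2$.

\emph{Overrides.} No offer is made when $\lambda_t\ge1$. By induction, $\lambda_t+\eta g_t\le1+\eta$ in every round. Also $1+\eta\le\bar\Lambda$, because $\eta\le\bar\Lambda/3$ and $\bar\Lambda\ge3/2$. The projection thus never lowers the price, so $\lambda_{t+1}\ge\lambda_t+\eta g_t$ and
\[
  \sum_{t\le n}g_t\le\lambda_{n+1}/\eta\le1+1/\eta\le1+\sqrt T.
\]
By \eqref{eq:remaining}, $B_{n+1}\ge1$ for every $n$. Hence $M_T=0$.
\end{proof}

Wong also mentions logarithmic forced sampling as a way to control the unplayed cell. This does not repair the printed score. Product~2 keeps the score $1-\varepsilon-\lambda_t$ after as many as $\ell/(2\varepsilon^2)$ forced offers, and each such offer earns only $\varepsilon$ more than it consumes. At $\varepsilon=T^{-1/4}$, logarithmically many forced offers therefore leave regret $\Omega(T^{3/4})$.

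\end{document}
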